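# BLOCK-AFFINE IDENTIFIABILITY IN MULTILAYER REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decoder whose latent variables interact within blocks determines each block only up to a diffeomorphism. In a hierarchy, this ambiguity obstructs the recovery of every lower layer. We ask whether two ingredients of hierarchically identifiable representation learning, Gaussian innovations and overdetermined mixing, remove it on their own, with nothing known about the features being mixed. They do. Under a rank condition on the mixing matrix and the innovation covariance, every admissible reparameterization of a block is affine, for any block size and any nondegenerate feature distribution. The condition is also necessary when the innovations of different blocks are uncorrelated. It follows that hierarchies with arbitrary within-block interactions are identifiable up to block-wise affine maps at all intermediate layers. This includes non-invertible transitions, whose hidden states are not functions of the observations. Without the rank condition, we construct two observationally equivalent hierarchies whose intermediate layers differ by a nonlinear twist and whose roots are not related coordinate-wise.

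## 1 INTRODUCTION

A hierarchical generative model is usually identified one layer at a time, starting from the observations. Each step returns the next latent layer only in distorted coordinates, in which the transition that generated it no longer has its assumed form. The distortion must be removed before the argument can continue.

Anonymous (2027) achieves this in the framework of *hierarchically identifiable representation learning* (HIRL), for transitions $\mathbf z^{\ell+1}=A^\ell r^\ell(\mathbf z^\ell)+B^\ell\epsilon^\ell$ with additive features, tall mixing matrices and Gaussian innovations. Additivity enters twice. Above a layer, it makes the distortion component-wise. Below the layer, it supplies the vanishing mixed derivatives that make the distortion affine. The argument also needs locally invertible transitions and two conditions that couple the learned model to the true one. The authors caution that interactions among variables may leave nonlinear ambiguities within blocks.

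We ask what makes an intermediate layer rigid in the first place. *If a layer is known only to be a tall matrix applied to some random vector, plus Gaussian noise, does that already fix the affine structure of each block?* There is reason for doubt. In two or more dimensions, a smooth positive density is preserved by an infinite-dimensional group of diffeomorphisms. Moreover, the feature distribution is unknown and may change from one model to the other.

We prove three results. First, the answer is yes under one rank condition, with no additivity, independence or moment assumption on the features (Theorem 2). Second, block-additive hierarchies are therefore identifiable up to block-wise affine maps, whether or not their transitions are invertible (Theorem 1). Third, the rank condition cannot be replaced by asking that a block be fully reflected in the rest of its layer. Nonlinear twists can survive in that case, and they change the root representation (Theorem 3).

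## 2 BACKGROUND

**Flat models and block-wise ambiguities.** Additive decoders and their extensions identify latent blocks up to permutation and block-wise diffeomorphisms (Lachapelle et al., 2023; Brady et al., 2025). Nothing more is possible for a single layer, since these decoder classes are closed under such maps. Affine identifiability is known for conditional exponential families with an observed auxiliary variable (Khemakhem et al., 2020), and for Gaussian mixture priors with piecewise-affine decoders (Kivva et al., 2022).

**Redundant measurements.** Lyu & Fu (2022) use the left null space of a tall matrix to remove scalar distortions from noiseless post-nonlinear mixtures, and HIRL uses a stochastic form of this argument. Results for noisy views rely on independent sources (Gresele et al., 2019), or on three conditionally independent measurements together with completeness (Hu & Schennach, 2008). Theorem 2 needs two views and allows multivariate distortions, dependent features and correlated noise.

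**Hierarchical models.** Kong et al. (2023) identify vector-valued latent variables up to arbitrary invertible maps. They assume pure children, and that all latent variables and noises are functions of the observations. Lee & Gu (2025) and Feldman & Gu (2026) treat non-invertible hierarchies with binary latent layers. HIRL is the closest work, and covers blocks of size one with locally invertible transitions.

**Notation.** Superscripts index layers. For index sets $I,J$, we write $A_I$ for the rows of $A$ in $I$, and $S_{IJ}$ for the corresponding submatrix of $S$. Equality in distribution is $\overset{d}{=}$. Feature maps, embeddings and diffeomorphisms are $C^\infty$.

## 3 MODEL DEFINITION

### 3.1 Stochastic hierarchy with interactions

Let $\mathbf z^\ell\in\mathbb R^{d_z^\ell}$ for $\ell=0,\dots,L$, and let $\mathbf x=\mathbf z^L$ be observed. The coordinates of each latent layer are partitioned into *blocks*. The root takes values in a connected open set $U^0$, on which it has a positive density.

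**Assumption 1 (Block-additive transitions).** *For $\ell=0,\dots,L-1$,*

$$\mathbf z^{\ell+1}=\mu^\ell(\mathbf z^\ell)+B^\ell\epsilon^\ell,\qquad \mu^\ell=A^\ell r^\ell,\qquad r^\ell(z)=\sum_{\text{blocks }I}r^\ell_I(z_I)\in\mathbb R^{d_r^\ell}.\tag{1}$$

*The matrices $A^\ell,B^\ell$ have full column rank. The innovations are nondegenerate centered Gaussian vectors, independent of each other and of the root. With $U^{\ell+1}:=\mu^\ell(U^\ell)+\operatorname{Im}B^\ell$, the matrix $[D\mu^\ell\ \ B^\ell]$ has full row rank on $U^\ell$.*

We call $\mu^\ell(\mathbf z^\ell)$ the *signal* and write $S^\ell=\operatorname{Cov}(B^\ell\epsilon^\ell)$. By induction, each $U^\ell$ is open and connected, and its nonempty open subsets have positive probability. Unlike HIRL, we do not require $d_z^{\ell+1}=d_z^\ell+\dim\epsilon^\ell$. In particular $S^\ell\succ0$ is allowed, and then the row-rank condition is automatic.

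**Assumption 2 (Sufficient nonlinearity and embedding).** *On a dense subset of $U^\ell$, the first derivatives $\partial_i\mu^\ell$ and the second derivatives $\partial_i\partial_j\mu^\ell$, for $i\le j$ in a common block, are jointly linearly independent. The map $\mu^\ell$ embeds $U^\ell$. For $\ell\ge1$, the image $\mu^\ell(U^\ell)$ contains every point of its closure near which that closure is a submanifold without boundary.*

The first part is the condition of Lachapelle et al. (2023). The last part excludes artificial seams, such as a circle with one point removed. It holds whenever the image is closed.

**Assumption 3 (Separable innovations).** *Each transition satisfies one of the following.*

*(a) For all $\theta$ in some nonempty open set, $\rho^{-2}\log\mathbb E\exp\big(\rho\,\theta\cdot\mu^\ell(\mathbf z^\ell)\big)\to0$ as $\rho\to\infty$.*

*(b) The transition is injective in $(\mathbf z^\ell,\epsilon^\ell)$, the density $p$ of $\mathbf z^{\ell+1}$ is positive and $C^3$ on $U^{\ell+1}$, and the set $\mathcal G(p):=\{v:D^3\log p\,[\cdot,v,v]\equiv0\}$ equals $\operatorname{Im}B^\ell$.*

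Alternative (a) holds whenever the features are bounded below, as tanh, softplus and exponential features are: take $A^{\ell\top}\theta$ in the negative orthant. Alternative (b) uses the Gaussian-flat condition of HIRL.

For each intermediate layer, fix a number $j\in\{1,2,\dots,\infty\}$. A *witness* for a block of that layer is a union of $j$ other blocks, or of all other blocks if there are fewer than $j$.

**Assumption 4 (Block-wise overdetermination).** *For $\ell\le L-2$, every block $I$ of $\mathbf z^{\ell+1}$ and every witness $J$ for $I$ satisfy the following. The submatrix of $S^\ell$ on $I\cup J$ is positive definite. The law of $A_I^\ell r^\ell(\mathbf z^\ell)$ is not carried by an affine hyperplane. Finally,*

$$\operatorname{rank}\,[A^\ell_J\ \ S^\ell_{JI}]=d_r^\ell+\operatorname{rank}S^\ell_{JI}.\tag{2}$$

If the innovations of different blocks are uncorrelated and $j=\infty$, condition (2) says that $A^\ell$ keeps full column rank when the rows of any one block are deleted.

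### 3.2 Learned stochastic hierarchy

Hats denote a second hierarchy of depth $L$ satisfying Assumptions 1–4. At each layer it uses the same alternative of Assumption 3 and the same number $j$. Its latent widths, partitions, feature dimensions, innovation dimensions and root distribution are free. The only link to the true model is $\hat{\mathbf x}\overset d=\mathbf x$.

## 4 HIERARCHICAL IDENTIFIABILITY

**Theorem 1 (Block-affine hierarchical identifiability).** *Let two hierarchies be as in Section 3, with $\hat{\mathbf x}\overset d=\mathbf x$. Then their widths, block sizes and innovation dimensions agree, and*

$$(\hat{\mathbf z}^0,\dots,\hat{\mathbf z}^{L-1},\hat{\mathbf x})\overset d=\big(k^0(\mathbf z^0),\dots,k^{L-1}(\mathbf z^{L-1}),\mathbf x\big).\tag{3}$$

*For $\ell=1,\dots,L-1$,*

$$k^\ell(z)=P^\ell D^\ell z+c^\ell,$$

*where $P^\ell$ permutes blocks and $D^\ell$ is invertible and block-diagonal. The root map $k^0$ is a diffeomorphism between open sets of probability one, and is locally block-wise up to permutation. Under the coupling (3), $\hat\epsilon^\ell=R^\ell\epsilon^\ell$ for invertible matrices $R^\ell$.*

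When all transitions are injective, the states are functions of $\mathbf x$, and (3) gives almost-sure identities between them. In general, it identifies their joint posterior distribution. Appendix B contains the proof.

**Proof overview.** Suppose that layer $\ell+1$ is known up to an affine map. Assumption 3 separates its signal from its innovation. Sufficient nonlinearity then recovers layer $\ell$ up to block-wise diffeomorphisms. Theorem 2 below shows that these are affine, so the induction continues.

**Dimensional requirement.** For blocks of size $n$ and nonsingular diagonal $S^\ell$, a generic mixing matrix satisfies (2) once $d_z^{\ell+1}\ge d_r^\ell+n$. For $n=1$, this is exactly the overdetermination inequality of HIRL.

### 4.1 Identifiability of a single block

The main step concerns one block and one witness, and involves no feature map. Consider

$$(\mathbf t,\mathbf w)=A\mathbf r+\mathbf n\in\mathbb R^I\times\mathbb R^J,\qquad \mathbf n\sim\mathcal N(0,S),\quad S\succ0,\tag{4}$$

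where $\mathbf r\in\mathbb R^{d_r}$ is an arbitrary random vector independent of $\mathbf n$. Call the model *nondegenerate* if the law of $A_I\mathbf r$ is not carried by an affine hyperplane.

**Theorem 2 (Block rigidity).** *Consider two nondegenerate models of the form (4), each satisfying (2). Their mixing matrices, covariances, feature dimensions and feature distributions may differ. If*

$$(\hat{\mathbf t},\hat{\mathbf w})\overset d=(h(\mathbf t),k(\mathbf w))$$

*for diffeomorphisms $h$ of $\mathbb R^I$ and $k$ of $\mathbb R^J$, then $h$ is affine.*

*Conversely, let $S_{IJ}=0$, let $A$ have full column rank, and let $A_I$ have full row rank. If (2) fails, there are two nondegenerate models with these matrices $A,S$ that are related by a non-affine $h$.*

For example, let $\mathbf x_i=f_i(\mathbf r+\mathbf n_i)$, $i=1,2$, be two views with unknown diffeomorphisms $f_i$ and independent nondegenerate Gaussian noises of unknown covariance. Their joint law determines both $f_i$ up to affine reparameterization, provided only that $\mathbf r$ does not lie in a hyperplane.

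The proof is in Appendix C. It starts from the fact behind Tweedie's formula (see Efron, 2011): up to a quadratic term, the log-density of a Gaussian convolution is a log-Laplace transform, and hence convex. Convexity in both coordinate systems bounds the curvature of $h$, paired with a posterior mean, by a posterior variance. By (2), varying the witness produces every exponential tilt of the posterior. Averaging over tilts along a Brownian motion with drift then shows that $h$ can bend only in directions where the signal is bounded, and that it is an isometry along them. What remains is a rigid motion depending on the other coordinates of the block, and a last use of convexity makes it affine.

### 4.2 Examples of admissible and degenerate models

Let the features be all monomials of degree one and two within each block, with the linear ones listed first. Let $U^\ell=\mathbb R^{d_z^\ell}$. Assumption 2 holds because the image is a closed graph. Assumption 3(a) holds because a quadratic polynomial with negative definite leading part is bounded above. Let the next layer have blocks of size $n\le d_r^\ell$.

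For a non-invertible example, take $S^\ell=\mathrm{Id}$, $j=\infty$ and a generic $A^\ell$ with $d_z^{\ell+1}\ge d_r^\ell+n$.

For an invertible example, take a generic square matrix. Let $A^\ell$ be its first $d_r^\ell$ columns and $B^\ell$ its last $d_z^{\ell+1}-d_z^\ell$ columns. In that basis the transition is a triangular diffeomorphism. Suppose that

$$d_r^\ell+2n\le(j+1)n\le d_z^{\ell+1}-d_z^\ell .$$

Then $B^\ell_{I\cup J}$ has full row rank, so a generic innovation covariance gives a generic covariance on $I\cup J$. Assumption 4 follows.

The converse in Theorem 2 uses a coordinate that is independent of all others. One might hope that only such uninformative coordinates cause ambiguity. The next result, proved in Appendix D, rules this out.

**Theorem 3 (Twisted hierarchies).** *There are two hierarchies with $L=2$, standard Gaussian innovations and $\hat{\mathbf x}\overset d=\mathbf x$, satisfying every assumption except (2), with the following properties.*

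1. *Their intermediate layers have two blocks and differ by a non-affine diffeomorphism of the first.*
2. *Distinct values of the first block give distinct conditional distributions of the second.*
3. *Both root transitions are additive in single coordinates, but no coordinate-wise bimeasurable bijections, combined with any permutation, carry one root distribution to the other.*

The diffeomorphism rotates one plane by an angle that depends on another. It resembles the measure-preserving rotations of Hyvärinen & Pajunen (1999). By property 2, however, it is not a symmetry of the layer: it leads to a different distribution, which is again a Gaussian convolution. The construction borrows the conjugation ambiguity of phase retrieval (Walther, 1963).

## 5 DISCUSSION AND CONCLUSION

**Implications.** The two transitions adjacent to a layer have separate roles. The upper one determines the blocks, and the lower one determines their affine structure. The second role needs only Gaussian noise and linear redundancy. Theorem 2 can therefore be combined with any other result that identifies a layer up to block-wise diffeomorphisms.

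**Limitations and future directions.** These are population-level results, and we give no estimator or experiments. Theorem 1 does not contain the HIRL theorem. It assumes smooth global embeddings, and for invertible transitions it needs wider layers. Its innovations have constant covariance. For correlated innovations, we do not know the exact condition for block rigidity.

**Conclusion.** Interactions within blocks do not obstruct hierarchical identifiability when the mixing is overdetermined block by block. Without that redundancy, nonlinear ambiguities can persist and reach the root.

## A INTERPRETATION OF ASSUMPTIONS

Assumptions 2 and 3 are single-layer conditions, used in Lemmas 2 and 1 respectively. Neither enters Theorem 2.

Condition (2) is equivalent to the implication

$$A_J\kappa\in\operatorname{Im}S_{JI}\ \Longrightarrow\ \kappa=0.\tag{5}$$

It says that the witness still carries all features after the directions correlated with the block's noise are discarded. Witnesses smaller than the whole complement allow $S^\ell$ to be singular.

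Each assumption can be checked within one model. There is no counterpart of the conditional-centering or null-space conditions of HIRL, which involve both models, and no deconvolution regularity is needed.

## B PROOF OF THEOREM 1

*Proof.* Put $k^L=\mathrm{id}$. Suppose that $\hat{\mathbf z}^{\ell+1}\overset d=k^{\ell+1}(\mathbf z^{\ell+1})$, where $k^{\ell+1}(y)=Hy+c$ is invertible. Assumptions 2 and 3 and block-additivity are unchanged when an invertible affine map is applied to the output of a transition. Lemma 1 below therefore gives

$$\hat S^\ell=HS^\ell H^\top,\qquad \hat\mu^\ell(\hat{\mathbf z}^\ell)\overset d=H\mu^\ell(\mathbf z^\ell)+c.\tag{6}$$

Lemma 2 then gives a locally block-wise diffeomorphism $k^\ell$ with

$$\hat\mu^\ell\circ k^\ell=H\mu^\ell+c,\qquad \hat{\mathbf z}^\ell\overset d=k^\ell(\mathbf z^\ell).\tag{7}$$

For $\ell=0$, the induction ends here.

For $\ell\ge1$, the map $k^\ell$ sends $U^\ell$ onto $\hat U^\ell$ with a single block permutation. We check that it is globally block-wise. Fix a block $I$. By Assumption 4, $B_I^{\ell-1}$ has full row rank, and $U^\ell$ is invariant under translation by $\operatorname{Im}B^{\ell-1}$. Hence $U^\ell$ is homeomorphic to the product of $\mathbb R^I$ with any slice $U^\ell\cap\{z_I=t\}$. Every slice is thus nonempty and connected.

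The learned block matched to $I$ has zero derivative along each slice, so it equals $h_I(z_I)$ for a smooth map $h_I$ on $\mathbb R^I$. The same argument applies to the inverse of $k^\ell$. So $h_I$ is a diffeomorphism of $\mathbb R^I$.

Choose a witness $J$ for $I$. The pair $(\mathbf z_I^\ell,\mathbf z_J^\ell)$ and its learned counterpart satisfy the hypotheses of Theorem 2. Hence $h_I$ is affine. This holds for every block, which completes the induction step.

By (6) and (7), the maps $k^\ell$ carry the root law and each transition kernel to their learned counterparts. Both hierarchies are Markov chains, so (3) follows. Under that coupling, subtracting the signals gives $\hat B^\ell\hat\epsilon^\ell=HB^\ell\epsilon^\ell$. The matrices $\hat B^\ell$ and $HB^\ell$ have full column rank and, by (6), the same image. This gives $R^\ell$. □

**Lemma 1 (Signal separation).** *Within either alternative of Assumption 3, the law of the output of a transition determines $S$ and the law of the signal.*

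*Proof.* Let two transitions with signals $\mathbf m,\hat{\mathbf m}$ have the same output law. In case (a), equating Laplace transforms, with values in $(0,\infty]$, gives

$$\rho^{-2}\log\mathbb E e^{\rho\theta\cdot\hat{\mathbf m}}=\rho^{-2}\log\mathbb E e^{\rho\theta\cdot\mathbf m}+\tfrac12\theta^\top(S-\hat S)\theta .$$

The left side is convex in $\theta$. On an open ball, the right side converges to its last term, which is therefore convex. So $S\succeq\hat S$, and by symmetry $S=\hat S$. Dividing characteristic functions gives $\mathbf m\overset d=\hat{\mathbf m}$.

In case (b), the law determines $\operatorname{Im}B=\mathcal G(p)$. By injectivity, the class of the output modulo $\operatorname{Im}B$ determines $\mathbf m$. The conditional law given that class is therefore $\mathcal N(\mathbf m,S)$, which determines both objects. □

**Lemma 2 (Block separation).** *Let block-additive maps $\mu,\hat\mu$ satisfy Assumption 2 on $U,\hat U$, and let $\mu(\mathbf z)\overset d=\hat\mu(\hat{\mathbf z})$. Then $k=\hat\mu^{-1}\circ\mu$ is a diffeomorphism between open sets of probability one. It satisfies $\hat{\mathbf z}\overset d=k(\mathbf z)$ and is locally block-wise up to permutation. At an intermediate layer, it maps $U$ onto $\hat U$ and the permutation is constant.*

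*Proof.* The two images have the same closure, namely the support of the signal. An embedded submanifold is open in its closure. The intersection of the images is therefore open in each, and it has probability one. This defines the diffeomorphism $k$ and shows that the widths agree. At an intermediate layer, both images equal the set of manifold points of the common closure.

The rest is the argument of Lachapelle et al. (2023). For $i,j$ in different true blocks, differentiating $\mu=\hat\mu\circ k$ gives

$$0=\sum_{\hat I}\sum_{a,b\in\hat I}(\partial_a\partial_b\hat\mu)\,\partial_ik_a\,\partial_jk_b+\sum_a(\partial_a\hat\mu)\,\partial_i\partial_jk_a .$$

By linear independence, the symmetrized tensor product of $\partial_ik_{\hat I}$ and $\partial_jk_{\hat I}$ vanishes on a dense set, and hence everywhere. So at each point one of these two vectors is zero.

Each learned block thus has a nonzero derivative with respect to exactly one true block. The same holds for $k^{-1}$ with the roles exchanged. It follows that $Dk$ is block-diagonal after a permutation of blocks. By continuity and invertibility of $Dk$, the permutation is locally constant, and hence constant on connected sets. □

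## C PROOF OF THEOREM 2

**Lemma 3 (A variance–mean inequality).** *Let $\nu$ be a finite nonzero measure whose log-Laplace transform $\Lambda(\theta)=\log\int e^{\theta\cdot r}\,d\nu(r)$ is at most a constant times $1+|\theta|^2$. Suppose that vectors $a,u$ and a scalar $c$ satisfy*

$$\partial_u^2\Lambda(\theta)+a\cdot\nabla\Lambda(\theta)+c\ge0\qquad\text{for all }\theta .$$

*Then $\xi(r)=a\cdot r+c$ is bounded below on $\operatorname{supp}\nu$. If $u\cdot r$ is bounded on $\operatorname{supp}\nu$, then $\xi\ge0$ there.*

*Proof.* Fix $\tau>0$ and let $Z$ be a standard normal scalar. Put

$$F(\sigma)=\mathbb E\,\Lambda\big((\sigma-\tau)a+\sqrt{2\sigma}\,Zu\big),\qquad0\le\sigma\le\tau .$$

A convex function of at most quadratic growth has a gradient of at most linear growth. We may therefore differentiate under the expectation and integrate by parts in $Z$. For $\sigma>0$, this gives $F'(\sigma)=\mathbb E[a\cdot\nabla\Lambda+\partial_u^2\Lambda]\ge-c$. Hence

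$$\log\int e^{-\tau\xi}\,d\nu=F(0)-c\tau\le F(\tau)=\mathbb E\,\Lambda(\sqrt{2\tau}\,Zu).$$

Divide by $\tau$ and let $\tau\to\infty$. The left side tends to $\sup_{\operatorname{supp}\nu}(-\xi)$. Before division, the right side is $O(\tau)$ in general, and $O(\sqrt\tau)$ if $u\cdot r$ is bounded. □

*Proof of Theorem 2.* Let $g=h^{-1}$. We write $s$ for a value of $\hat{\mathbf t}$, and $t=g(s)$.

**Step 1: Convex potentials.** Put $\Omega=S^{-1}$. Invertible linear changes of $\mathbf t$ and $\hat{\mathbf t}$ preserve the hypotheses and the conclusion, so we may assume $\Omega_{II}=\hat\Omega_{II}=\mathrm{Id}$. Set

$$K=\Omega_{IJ},\qquad C=\Omega A,\qquad\text{so that}\quad C_I=A_I+KA_J .$$

Let $\nu$ be the law of $\mathbf r$ weighted by $\exp(-\frac12r^\top A^\top\Omega Ar)$, and let $\Lambda$ be its log-Laplace transform. By (5), $A$ has full column rank. Completing the square gives $\Lambda(\theta)\le\frac12\theta^\top(A^\top\Omega A)^{-1}\theta$. Write $\mathbb E_\theta$ for expectation under the probability measure proportional to $e^{\theta\cdot r}\nu$.

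Up to a term depending only on $w$, the log-density of (4) is $-\frac12|t|^2+\psi_w(t)$, where

$$\psi_w(t)=-t^\top Kw+\Lambda(C_I^\top t+C_J^\top w).$$

This function is convex in $t$. Define the hatted quantities in the same way. The change-of-variables formula gives, again up to a term depending only on $w$,

$$\hat\psi_{k(w)}(s)=\psi_w(g(s))+\chi(s),\qquad \chi(s)=\tfrac12\big(|s|^2-|g(s)|^2\big)+\log|\det Dg(s)|.\tag{8}$$

Fix a point $s$ and a direction $v$, and put

$$e=Dg(s)v,\qquad b=D^2g(s)[v,v],\qquad c=\partial_v^2\chi(s).$$

Differentiating (8) twice gives

$$\partial_v^2\hat\psi_{k(w)}(s)=\partial_e^2\psi_w(t)+\Xi(w),\qquad \Xi(w):=b\cdot\nabla\psi_w(t)+c.$$

Since $\hat\psi_{k(w)}$ is convex,

$$\partial_e^2\psi_w(t)+\Xi(w)\ge0\qquad\text{for all }w.\tag{9}$$

Exchanging the two models, and using the point $t$ and the direction $e$, replaces $\Xi$ by $-\Xi$. An argument that bounds $\Xi$ from below therefore also bounds it from above.

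**Step 2: Consequences of overdetermination.** We first show that, for any vectors $b'$ and $\kappa$,

$$K^\top b'=C_J\kappa\ \Longrightarrow\ \kappa=0.\tag{10}$$

The premise says that $\Omega\big((b',0)-A\kappa\big)=(\lambda,0)$ for some $\lambda$. Multiplying by $S$ and taking the rows in $J$ gives $-A_J\kappa=S_{JI}\lambda$. Now (5) gives $\kappa=0$.

Taking $b'=0$ shows that $C_J$ has full column rank. So for every fixed $t$, the tilt $\theta=C_I^\top t+C_J^\top w$ takes all values as $w$ varies.

Next, move $w$ along $\ker C_J^\top$. In (9), only the linear term $-b^\top Kw$ changes. It is bounded below, so it is constant. Thus $K^\top b\in\operatorname{Im}C_J$, and (10) gives $K^\top b=0$. In particular $C_I^\top b=A_I^\top b$, and

$$\Xi(w)=\mathbb E_\theta[\xi],\qquad \xi(r)=b\cdot A_Ir+c.\tag{11}$$

Hence (9) is the hypothesis of Lemma 3, with $a=A_I^\top b$ and $u=C_I^\top e$.

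**Step 3: Curvature occurs only where the signal is bounded.** By Lemma 3 and (11), $\Xi$ is bounded below. By symmetry, it is bounded above. Along $\theta=\pm\rho a$ with $\rho\to\infty$, the mean $\mathbb E_\theta[\xi]$ tends to the supremum and infimum of $\xi$ on the support. Hence $b\cdot A_I\mathbf r$ is bounded.

Let $V$ be the span of all vectors $D^2g(s)[v,v]$, and define $\hat V$ from $h$ in the same way. We have shown that

$$K^\top b'=0\quad\text{and}\quad b'\cdot C_I\mathbf r=b'\cdot A_I\mathbf r\ \text{ is bounded}\qquad\text{for all }b'\in V.\tag{12}$$

The corresponding statement holds for $\hat V$.

The map $g$ is affine modulo $V$, so the subspace $V'=Dg(s)^{-1}V$ does not depend on $s$. Then $g$ induces an affine bijection $\mathbb R^I/V'\to\mathbb R^I/V$. Thus $h$ is affine modulo $V'$, which means $\hat V\subseteq V'$ and $\dim\hat V\le\dim V$. By symmetry the dimensions are equal, so $\hat V=V'$.

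Decompose $s=(s_1,s_2)\in\hat V^\perp\times\hat V$ and $g=(g_1,g_2)\in V^\perp\times V$. Then $g_1$ is an affine function of $s_1$ alone.

**Step 4: Isometry along the fibers.** Take $v\in\hat V$, so that $e\in V$. By (12), the second part of Lemma 3 applies in both models. It gives $\xi\ge0$ on the support in each, and hence $\Xi\ge0$ and $\Xi\le0$. By (11), $\xi(\mathbf r)=0$ almost surely. Nondegeneracy forces $b=0$ and $c=0$.

Since $b=0$ for all $s$ and all $v\in\hat V$,

$$g_2(s)=R(s_1)s_2+\beta(s_1)$$

for smooth $R$ and $\beta$. In particular, $\det Dg$ does not depend on $s_2$. The equation $c=0$ then reads $|v|^2=|e|^2$, so each $R(s_1)$ is a linear isometry from $\hat V$ onto $V$. Consequently

$$\chi(s)=\chi_0(s_1)-\beta(s_1)\cdot R(s_1)s_2\tag{13}$$

for some smooth $\chi_0$.

**Step 5: Exclusion of twists and shears.** Fix $s_1$ and a direction $v_1\in\hat V^\perp$. Let primes denote derivatives along $v_1$. At the point $(s_1,s_2)$, use the direction

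$$v=(v_1,v_2),\qquad v_2=-R^\top(R's_2+\beta').$$

Then $e=(Dg_1v_1,0)$ does not depend on $s_2$, and

$$b=R''s_2+2R'v_2+\beta''.$$

The vector $b$ is affine in $s_2$. By (13), so is $c$.

Fix any $\theta$. By Step 2, we can vary $s_2$ and adjust $w$ so that the tilt stays equal to $\theta$. The first term of (9) then stays constant. So the affine function

$$s_2\mapsto b\cdot\mathbb E_\theta[A_Ir]+c$$

is bounded below, and hence constant.

Differences of the vectors $\mathbb E_\theta[A_Ir]$ span $\mathbb R^I$. Otherwise some nonzero linear form of $A_Ir$ would have a constant tilted mean, and so zero variance, contrary to nondegeneracy. It follows that $b$, and then $c$, do not depend on $s_2$.

The coefficient of $s_2$ in $b$ gives $R''-2R'R^\top R'=0$. Differentiating $R^\top R=\mathrm{Id}$ shows that $R^\top R'$ is skew-symmetric and that $\operatorname{tr}(R^\top R'')=-\|R'\|_F^2$. Therefore

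$$0=\operatorname{tr}(R^\top R'')-2\operatorname{tr}\big((R^\top R')^2\big)=-\|R'\|_F^2+2\|R'\|_F^2=\|R'\|_F^2 .$$

Since $s_1$ and $v_1$ were arbitrary, $R$ is constant. By (13), the only part of $c$ that depends on $s_2$ is now $-\beta''\cdot Rs_2$, so $\beta''=0$. Thus $g$ is affine, and so is $h$.

**Step 6: The converse.** Let $S_{IJ}=0$, and normalize $S_{II}=\mathrm{Id}$. If (2) fails, choose $\kappa$ with $A_J\kappa=0$ such that $u=A_I\kappa$ is a unit vector. Let $\mathbf r=\eta\kappa+\mathbf r'$, where $\mathbf r'$ is standard Gaussian on the hyperplane $\{r:u\cdot A_Ir=0\}$ and $\eta$ is an independent scalar.

The coordinate $u\cdot\mathbf t=\eta+u\cdot\mathbf n_I$ is independent of the pair formed by $\mathbf w$ and the projection of $\mathbf t$ onto $u^\perp$. Take $\eta$ Gaussian in one model and uniform on $[0,1]$ in the other. Both models are nondegenerate. The increasing transport between the two laws of $u\cdot\mathbf t$ is a diffeomorphism of $\mathbb R$. It is not affine, since only one of these laws is Gaussian. Extending it by the identity on $u^\perp$ gives $h$. □

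## D PROOF OF THEOREM 3

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$.

**Step 1: The root transitions.** Let $U^0=(-\pi,\pi)\times(-1,1)\times(-\pi,\pi)$ and $\zeta_j=e^{iz_j^0}$. Put $\sigma=\sin1$, the mean of $\zeta_2$ under the uniform law on $U^0$. Relative to that law, define two positive root densities

$$q_\pm=1+\tfrac14\operatorname{Re}\big[(\zeta_2-\sigma)\bar\zeta_3^{\,2}+\zeta_1\zeta_2^{\pm1}\zeta_3\big].$$

The true model uses $q_+$ and the learned model uses $q_-$. In both, the intermediate layer is $(y_1,y_2,y_3)=(\zeta_1,\zeta_2,\zeta_3)+\epsilon^0$, with $\epsilon^0\sim\mathcal N(0,\mathrm{Id}_6)$. Its blocks are $(y_1,y_2)$ and $y_3$.

The mean map is a bounded additive embedding. It is sufficiently nonlinear because the first two derivatives of each $\zeta_j$ span its own plane. Neither block of the signal lies in a hyperplane.

**Step 2: The twist.** Under the uniform root law, the $y_j$ are independent. For that law, let $f_j$ be the density of $y_j$, and put

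$$a_j(y_j)=\mathbb E[\zeta_j\mid y_j],\qquad m(y_3)=\mathbb E[\zeta_3^2\mid y_3].$$

Under $q_\pm$, the intermediate layer has density

$$p_\pm=f_1f_2f_3\Big(1+\tfrac14\operatorname{Re}\big[(a_2-\sigma)\bar m+a_1a_2^{\pm}a_3\big]\Big),\qquad a_2^+=a_2,\quad a_2^-=\bar a_2.\tag{14}$$

Each $a_j$ is the gradient of a log-Laplace transform with positive definite Hessian, so it is injective with open image. Also $\operatorname{Re}a_2\ge\cos1>0$. Hence

$$h(y_1,y_2,y_3)=\Big(\frac{a_2(y_2)}{\overline{a_2(y_2)}}\,y_1,\ y_2,\ y_3\Big)$$

is a block-wise, volume-preserving diffeomorphism. It is not affine, because the rotation factor is not constant.

For $|\omega|=1$, we have $f_1(\omega y_1)=f_1(y_1)$ and $a_1(\omega y_1)=\omega a_1(y_1)$. Substituting in (14) gives $p_-\circ h=p_+$.

**Step 3: The observation layer.** Let $\mu^1$ list the 19 monomials of degree one and two within the two blocks. Put $\hat\mu^1=\mu^1\circ h^{-1}$, and add standard Gaussian noise in both models. The signals have the same law, and so do the observations.

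The map $\mu^1$ satisfies Assumptions 2 and 3(a), as in Section 4.2. So does $\hat\mu^1$, because a block-wise diffeomorphism preserves block-additivity, the image, and the span of the derivatives in Assumption 2. The correspondence between the intermediate layers is $(\hat\mu^1)^{-1}\circ\mu^1=h$. This proves property 1.

The nonzero functions $a_3$ and $m$ have angular frequencies one and two. Their real and imaginary parts are therefore linearly independent and have mean zero under $f_3$. By (14), the conditional law of $y_3$ determines $a_2$ and $a_1a_2^\pm$. It thus determines $a_1$ and $a_2$, and hence $(y_1,y_2)$. This proves property 2.

**Step 4: The roots are inequivalent.** Suppose that coordinate-wise bijections and a permutation carry $q_+$ to $q_-$. All one-dimensional marginals are uniform in both models. The map therefore preserves the uniform law, and matches the joint and pairwise densities almost everywhere.

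In both models, the densities of the pairs $(1,2)$, $(1,3)$ and $(2,3)$ are

$$1,\qquad 1+\tfrac{\sigma}4\operatorname{Re}(\zeta_1\zeta_3),\qquad1+\tfrac14\operatorname{Re}\big[(\zeta_2-\sigma)\bar\zeta_3^{\,2}\big].$$

Their squared $L^2$ distances from $1$ are $0$, $\sigma^2/32$ and $(1-\sigma^2)/32$. These are distinct, so the permutation is the identity. Write $\zeta_j'$ for the image of $\zeta_j$.

The pair $(1,3)$ gives $\operatorname{Re}(\zeta_1'\zeta_3')=\operatorname{Re}(\zeta_1\zeta_3)$. Fixing two typical values of $\zeta_1$ whose images are linearly independent over $\mathbb R$ shows that $\zeta_3'$ is real-linear in $\zeta_3$. It has modulus one, so it equals $\omega\zeta_3$ or $\omega\bar\zeta_3$ with $|\omega|=1$. Conjugating all three coordinates preserves $q_-$, so we may assume $\zeta_3'=\omega\zeta_3$. Then $\zeta_1'=\bar\omega\zeta_1$.

The pair $(2,3)$ now gives $\zeta_2'-\sigma=\omega^2(\zeta_2-\sigma)$. The remaining term of the joint density gives $\zeta_2'=\bar\zeta_2$. Together,

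$$\overline{\zeta_2-\sigma}=\omega^2(\zeta_2-\sigma)$$

almost everywhere. This places a circular arc on a straight line, a contradiction. Property 3 follows. □
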